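\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\kk}{\mathcal K}
\newcommand{\ki}{\mathcal K_\infty}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{\bf Necessary and Sufficient Small-Gain Conditions\\ for Large-Scale Time Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cyclic small-gain theorem of Tiwari, Wang and Jiang gives a sufficient condition for a network of time delay systems to inherit the global stability (GS) and asymptotic gain (AG) properties. We replace it by two exact conditions. First, we determine all pairs of max-type GS gains and AG gains for which the theorem is true. The cyclic condition is needed for the AG gains only. Second, for a given nonlinear network with an additive disturbance in each equation, we characterize input-to-state stability (ISS) uniformly over time-varying communication delays. The criterion consists of zero-input convergence and a bound on periodic trajectories of the isolated subsystems. It covers networks for which no choice of gains satisfies the small-gain condition. With additive disturbances, we also delete the GS hypothesis from the cyclic theorem and conclude ISS. The ISS results assume right-hand sides that are Lipschitz on bounded sets, and they measure initial functions in the Lipschitz norm. The supremum norm can be used if the subsystems have no internal delays or are globally Lipschitz.
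\end{abstract}

\section{Introduction}

Small-gain theorems deduce the stability of a network from estimates on its components. The ISS small-gain theorem of \cite{JTP} for two subsystems was extended to finite networks in \cite{DRW}, among other works. For time delay systems, Tiwari, Wang and Jiang \cite[Theorem 1]{TWJ} proved the following. If every subsystem is GS and AG with the same gains $\gamma_{ij}$, and the composition of these gains along each cycle is less than the identity, then the network is GS and AG.

Related theorems give ISS for networks of general ISS components \cite{KJ,Mir}, allow time-varying communication delays \cite{PDTP}, and treat infinite networks \cite{MKG}. See \cite{JL} for a recent survey. In \cite{DRW,Mir} the GS and AG properties are treated separately, each under a strict small-gain condition on its own gains. The known converse results recalled in \cite{JL} say that, when the condition fails, \emph{some} network with the given gains is unstable. They do not decide the stability of a given network. Exact delay-independent criteria are known for special classes, such as positive systems \cite{FCJ} and linear systems with constant delays \cite{YWPT}.

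This paper improves the theorem of \cite{TWJ} in three ways.
\begin{itemize}
\item Theorem \ref{t1} keeps the full generality and the conclusion of \cite{TWJ}, and reduces the condition on the gains to one that is necessary and sufficient. The GS gains need only satisfy a non-strict inequality at some arbitrarily small and some arbitrarily large levels.
\item Theorem \ref{t2} is necessary and sufficient for each individual network with additive disturbances. It characterizes ISS with one estimate for all time-varying communication delays, including unbounded ones, under which old data are eventually discarded. The subsystems are not assumed to be ISS or monotone, or to have fading memory.
\item Corollary \ref{c1} shows that, with additive disturbances, the GS hypothesis of \cite{TWJ} can be deleted, and ISS follows.
\end{itemize}
The last two results assume right-hand sides that are Lipschitz on bounded sets, and use the Lipschitz norm of the initial function. Section \ref{s-norm} gives cases in which the supremum norm suffices.

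Several ideas come from earlier work. Gain conditions imposed on only part of the half-line appear in \cite{AA}. Our invariance argument for Theorem \ref{t1} is of the assume--guarantee type \cite{SGF}. Adversarial delays, product sets and the counting of communication rounds are classical for asynchronous iterations \cite{CM,Ber}. Closing a nearly recurrent arc by a small perturbation is the idea behind chain recurrence \cite{Con}. Periodic inputs were used to compute gains of linear systems in \cite{Kar}.

{\it Notations.} Each $\R^{n_i}$ carries the Euclidean norm $|\cdot|$, and the norm of a tuple is the largest norm of its entries. We write $\norm{\cdot}$ for the supremum norm of a function over its domain. The classes $\kk$, $\ki$ and $\kl$ have their usual meaning, and $\rho<\id$ means $\rho(s)<s$ for all $s>0$.

\section{Preliminaries}

Fix $\theta\ge0$. Let $X_i=C([-\theta,0],\R^{n_i})$, and write $q_t=q(t+\cdot)|_{[-\theta,0]}$. Consider the subsystems
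\begin{equation}\label{e-sub}
(\Sigma_i):\quad \dot x_i(t)=f_i\big((x_i)_t,\,z_i(t),\,u_i(t)\big)+d_i(t),\qquad 1\le i\le k .
\end{equation}
The internal input is $z_i=(z_{ij})_{j\ne i}$, with $z_{ij}(t)\in X_j$. The external input is $w_i=(u_i,d_i)$, with values in $\R^{m_i}\times\R^{n_i}$. All inputs are Borel and locally bounded. We call $z_i$ a \emph{signal input} if $z_{ij}(t)=(v_j)_t$ for continuous functions $v_j$.

A \emph{delay} is a family $\tau=(\tau_{ij})$ of locally bounded Borel functions $\R_{\ge0}\to\R_{\ge0}$. The \emph{network} with delay $\tau$ is \eqref{e-sub} together with
\begin{equation}\label{e-int}
z_{ij}(t)=(x_j)_{t-\tau_{ij}(t)} .
\end{equation}
Its initial function $\xi$ is bounded and continuous on $(-\infty,0]$. When $\tau=0$, only the restriction of $\xi$ to $[-\theta,0]$ matters. We set $\norm{\xi}_*=\max\{\norm\xi,\operatorname{Lip}(\xi)\}$. The setting of \cite{TWJ} is the case $d=0$, $\tau=0$, with signal inputs for the isolated subsystems.

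As in \cite{TWJ}, each $f_i$ is locally Lipschitz and bounded on bounded sets. Everywhere except in Theorem \ref{t1} we also assume:
\begin{itemize}
\item[(L)] Each $f_i$ is Lipschitz on bounded sets, and $f_i(0,0,0)=0$.
\end{itemize}
Under (L) we fix a nondecreasing function $L(\cdot)$ and $\mu\in\ki$ such that, for arguments of norm at most $R$,
\[
|f_i(\phi,z,u)-f_i(\phi',z',u)|\le L(R)\big(\norm{\phi-\phi'}+\norm{z-z'}\big),\qquad R+|f_i(\phi,z,u)|\le\mu(R).
\]
By the usual contraction argument (see \cite{HVL}), maximal solutions exist and are unique. They are defined for all $t\ge0$ unless they become unbounded in finite time. All estimates below are stated for bounded inputs. Forward completeness for locally bounded inputs then follows by truncation.

\begin{definition}
Let $d_i=0$. The subsystem $\Sigma_i$ is \emph{GS with gains $\gamma_{ij}$}, respectively \emph{AG with gains $\hat\gamma_{ij}$}, if its solutions with signal inputs exist for all $t\ge0$ and satisfy, respectively,
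\begin{align}
|x_i(t)|&\le\max_{j\ne i}\big\{\sigma_i(\norm{(x_i)_0}),\ \gamma_{ij}(\norm{v_j}),\ \gamma_i^u(\norm{u_i})\big\}\quad(t\ge0),\label{e-gs}\\
\limsup_{t\to\infty}|x_i(t)|&\le\max_{j\ne i}\big\{\hat\gamma_{ij}(\norm{v_j}),\ \gamma_i^u(\norm{u_i})\big\},\label{e-ag}
\end{align}
for some $\sigma_i,\gamma^u_i\in\kk$. The network with $d=0$, $\tau=0$ is \emph{GS and AG} if it is forward complete and, for some $\sigma,\gamma\in\kk$,
\[
|x(t)|\le\max\{\sigma(\norm\xi),\gamma(\norm u)\},\qquad \limsup_{t\to\infty}|x(t)|\le\gamma(\norm u).
\]
When $d$ is present, these definitions are applied with $w$ in place of $u$.
\end{definition}

Long delays slow down convergence, so we measure time in communication rounds. A \emph{clock} for $\tau$ is a sequence $0=T_0<T_1<\cdots$ such that, for all $n,i,j$,
\[
T_{n+1}\ge T_n+1+\theta,\qquad t-\tau_{ij}(t)\ge T_n+\theta\ \text{ whenever }t\ge T_{n+1}.
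\]
A clock exists exactly when $t-\tau_{ij}(t)\to\infty$ for all $i,j$. If all $\tau_{ij}\le h$, then $T_n=n(1+\theta+h)$ is a clock.

\begin{definition}
The network is \emph{delay-independently ISS} if there are $\beta\in\kl$ and $\gamma\in\kk$ with the following property. For every delay with a clock $(T_n)$, every Lipschitz $\xi$ and every bounded $w$, the solution exists for all $t\ge0$ and
\begin{equation}\label{e-iss}
|x(t)|\le\max\{\beta(\norm\xi_*,n),\ \gamma(\norm w)\}\qquad(n\ge 0,\ t\ge T_n).
\end{equation}
\end{definition}

\begin{definition}
A \emph{periodic trajectory} of $\Sigma_i$ is a periodic triple $(x_i,z_i,w_i)$ that solves \eqref{e-sub} on $\R$. A \emph{closed family} consists of one periodic trajectory of each $\Sigma_i$, with possibly different periods, such that
\[
z_{ij}(t)\in\{(x_j)_{t'}:t'\in\R\}\qquad\text{for all $t$ and all } i\ne j .
\]
Its \emph{amplitude} is $\max_i\norm{x_i}$ and its \emph{forcing} is $\max_i\norm{w_i}$. We let $\Lambda(s)\in[0,\infty]$ be the supremum of the amplitudes of all closed families with forcing at most $s$.
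\end{definition}

The delays $\tau_{ij}$ do not enter the definition of $\Lambda$. Each subsystem is run in isolation, and the others only restrict the set in which its input takes values.

\section{Exact Small-Gain Theorems for Time-Delay Systems in State-Space Form}

The first theorem concerns the networks of \cite{TWJ}.

\begin{theorem}\label{t1}
Let $k\ge2$ and $\gamma_{ij},\hat\gamma_{ij}\in\kk$ for $i\ne j$. Put
\[
S=\{a\in(0,\infty)^k:\ \gamma_{ij}(a_j)\le a_i\text{ for all }i\ne j\}.
\]
The following statements are equivalent.
\begin{itemize}
\item[(a)] Every network with $d=0$, $\tau=0$, whose subsystems are GS with gains $\gamma_{ij}$ and AG with gains $\hat\gamma_{ij}$, is GS and AG.
\item[(b)] Both of the following conditions hold:
\begin{itemize}
\item[(B)] For each $\ve>0$, the set $S$ contains a vector with all entries at most $\ve$, and a vector with all entries at least $1/\ve$.
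\item[(C)] $\hat\gamma_{i_1i_2}\circ\hat\gamma_{i_2i_3}\circ\cdots\circ\hat\gamma_{i_pi_1}<\id$ for all $p\ge2$ and all distinct $i_1,\dots,i_p$.
\end{itemize}
\end{itemize}
If (b) fails, then (a) already fails for delay-free subsystems of dimension at most two.
\end{theorem}

To recover \cite[Theorem 1]{TWJ}, use the following functions (cf.\ \cite{KJ}):
\begin{equation}\label{e-Q}
Q_i(c)=\max\big\{c,\ \hat\gamma_{ii_1}\circ\cdots\circ\hat\gamma_{i_{p-1}i_p}(c):\ p\ge1,\ i,i_1,\dots,i_p\text{ distinct}\big\}.
\end{equation}
They are of class $\ki$. Under (C), deleting a cycle from a composition does not decrease it, so $\hat\gamma_{ij}\circ Q_j\le Q_i$. Hence (C) implies (B) when $\gamma_{ij}=\hat\gamma_{ij}$.

Condition (B) is much weaker than the cyclic condition on the $\gamma_{ij}$. For example, let $k=2$, $\gamma_{21}=\id$ and $\gamma_{12}(s)=s(1+\frac12\sin^2\ln s)$. The loop gain is nowhere below the identity and exceeds it almost everywhere. Still, (B) holds, with $a_1=a_2=e^{m\pi}$, $m\in\mathbb Z$.

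The second theorem is exact for each individual network.

\begin{theorem}\label{t2}
Let $k\ge1$ and assume (L). For the network \eqref{e-sub}--\eqref{e-int} with input $w=(u,d)$, the following statements are equivalent.
\begin{itemize}
\item[(a)] The network is delay-independently ISS.
\item[(b)] There is $\gamma\in\kk$ such that, for all bounded $C^\infty$ delays, Lipschitz $\xi$ and bounded $w$, the solution exists for all $t\ge0$ and $\limsup_{t\to\infty}|x(t)|\le\gamma(\norm w)$.
\item[(c)] Both of the following conditions hold:
\begin{itemize}
\item[(P)] $\Lambda$ is bounded above by a function of class $\kk$.
\item[(Z)] For $w=0$, at least one of the following two systems has all its solutions with Lipschitz initial data defined for $t\ge0$ and tending to $0$: the isolated subsystems with $z=0$, or the network with $\tau=0$.
\end{itemize}
\end{itemize}
In this case $\Lambda$ is the optimal asymptotic gain, up to its jumps. That is, every $\gamma$ as in (b) satisfies $\gamma\ge\Lambda$, and every solution considered in (a) satisfies
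\begin{equation}\label{e-opt}
\limsup_{t\to\infty}|x(t)|\le\inf_{s>\norm w}\Lambda(s).
\end{equation}
\end{theorem}

The first alternative in (Z) holds whenever the subsystems are AG, with any gains. For such subsystems, (P) alone is necessary and sufficient.

By Theorem \ref{t1}, a condition on the GS gains cannot be avoided for general inputs. With additive disturbances, no GS hypothesis is needed.

\begin{corollary}\label{c1}
Assume (L), and let $\hat\gamma_{ij}\in\kk$ satisfy (C). Suppose that each $\Sigma_i$, with signal inputs and external input $w_i=(u_i,d_i)$, has the following properties:
\begin{itemize}
\item it is forward complete, and its solutions tend to $0$ when all inputs vanish;
\item for some $\gamma^w\in\kk$, its periodic trajectories satisfy
\begin{equation}\label{e-per}
\norm{x_i}\le\max_{j\ne i}\{\hat\gamma_{ij}(\norm{v_j}),\ \gamma^w(\norm{w_i})\}.
\end{equation}
\end{itemize}
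Then there are $\beta\in\kl$ and $\gamma\in\kk$ such that all solutions of the network with $\tau=0$ and Lipschitz $\xi$ exist for $t\ge0$ and satisfy $|x(t)|\le\max\{\beta(\norm\xi_*,t),\gamma(\norm w)\}$.
\end{corollary}

Both hypotheses follow from the AG property with gains $\hat\gamma_{ij}$ and input $w_i$, since $\norm{x_i}=\limsup_{t\to\infty}|x_i(t)|$ for periodic $x_i$.

\subsection{An Example}

Let $\theta=0$, and consider three scalar subsystems:
\[
\dot x_1=-x_1+\alpha(x_1)\,\psi(z_{12}z_{13})+d_1,\qquad \dot x_j=-x_j+z_{j1}+d_j\quad(j=2,3).
\]
Here $\psi(p)=\min\{1,\max\{0,-p\}\}$, and $\alpha$ is odd with $\alpha(x)=\min\{1,\max\{0,2x-1\}\}$ for $x\ge0$. Conditions (L) and (Z) are clear.

In a closed family with forcing at most $s$, we have $|x_1|\le1+s$ and
\[
\min x_1-s\le x_j\le\max x_1+s\qquad(j=2,3).
\]
For $s\ge\frac12$, the amplitude is therefore at most $1+2s\le4s$. For $s<\frac12$, the interval $[-\frac12,\frac12]$ is forward invariant for $x_1$, so the periodic function $x_1$ either stays in it or never meets it. In the first case $\alpha(x_1)=0$. In the second, $x_2$ and $x_3$ have the constant sign of $x_1$, so $\psi(z_{12}z_{13})=0$. In both cases $\dot x_1=-x_1+d_1$, and the amplitude is at most $2s$. Thus $\Lambda(s)\le4s$, and the network is delay-independently ISS.

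We now show that the small-gain condition fails, however the states are measured. Let $V_i$ be any positive definite functions. Let $G:\R^3_{\ge0}\to\R^3_{\ge0}$ be any gain operator for them. By this we mean that, for $d=0$, inputs with $V_j(z_{ij}(t))\le b_j$ give $\limsup V_i(x_i(t))\le G_i(b)$.

Both $1$ and $-1$ are equilibria of each subsystem under suitable constant inputs with values $\pm1$. For $\Sigma_1$, take $z_{12}=1$ and $z_{13}=-1$. So the positive vector with entries $b_i=\max\{V_i(1),V_i(-1)\}$ satisfies $G(b)\ge b$. This violates the basic small-gain condition, $G(b)\not\ge b$ for $b\neq0$, of \cite{DRW,KJ,Mir}.

Nor is there a Razumikhin function $V$ on $\R^3$ that is valid for all delays. At a maximizer of $V$ over $\{\pm1\}^3$, delayed states chosen from $\{\pm1\}^3$ make the vector field vanish.

\section{Input/Output Trajectories}

The main step towards Theorem \ref{t2} is to turn pieces of network trajectories into closed families.

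\subsection{Small-Gain Results for Trajectories}

Let $\norm\cdot_\circ$ denote either $\norm\cdot$ or $\norm\cdot_*$. When (P) holds, we fix $\gamma_0\in\ki$ with $\gamma_0\ge\max\{\id,\Lambda\}$.

\begin{proposition}\label{p1}
Assume (L) and (P). Suppose there is $\sigma\in\ki$ such that, for all delays with a clock, all solutions with $\norm\xi_\circ<\infty$ and $\norm w<\infty$ satisfy
\begin{equation}\label{e-bound}
|x(t)|\le\sigma\big(\max\{\norm\xi_\circ,\norm w\}\big).
\end{equation}
Then these solutions satisfy \eqref{e-opt}, and they satisfy an estimate \eqref{e-iss} with $\norm\xi_\circ$ in place of $\norm\xi_*$.
\end{proposition}

The proof rests on a closing lemma whose constants do not depend on the length of the arc.

\begin{lemma}\label{l-close}
Assume (L). Let $\delta>0$, $0\le s\le R$ and $s'=s+(1+6L(R+4\delta))\delta$. For each $i$, let $(x_i,z_i,w_i)$ solve \eqref{e-sub} on $I=[t_0,t_1]$, where $t_1-t_0\ge1+\theta$. Suppose that $\norm{(x_i)_t}\le R$, $\norm{z_i(t)}\le R$ and $|w_i(t)|\le s$ on $I$, and that
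\[
\norm{(x_i)_{t_1}-(x_i)_{t_0}}\le\delta .
\]
\begin{itemize}
\item[(1)] There are $(t_1-t_0)$-periodic functions $y_i$, with $|y_i-x_i|\le\delta$ on $I$, that have the following property. If $\tilde z_i$ is Borel and within $4\delta$ of $z_i$ on $[t_0,t_1)$, then $y_i$ and the periodic extension of $\tilde z_i$ form a periodic trajectory of $\Sigma_i$ with some external input of norm at most $s'$.
\item[(2)] Suppose also that each $z_{ij}(t)$, $t\in I$, is within $\delta$ of $(x_j)_{t'}$ for some $t'\in I$. Then $|x|\le\Lambda(s')+\delta$ on $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P=t_1-t_0$ and $e_i=x_i(t_1)-x_i(t_0)$. The function $y_i(t)=x_i(t)-(t-t_0)e_i/P$ has equal values at the ends of $I$, and $|y_i-x_i|\le\delta$ on $I$. Extend it periodically. For $t\in[t_0-\theta,t_0]$ we have $t+P\in I$, so
\[
|y_i(t)-x_i(t)|\le|y_i(t+P)-x_i(t+P)|+|x_i(t+P)-x_i(t)|\le2\delta .
\]
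Hence $\norm{(y_i)_t-(x_i)_t}\le2\delta$ on $I$. On $[t_0,t_1)$, the function $y_i$ solves \eqref{e-sub} with the inputs $\tilde z_i$, $u_i$ and
\[
\tilde d_i=d_i-e_i/P+f_i((x_i)_t,z_i,u_i)-f_i((y_i)_t,\tilde z_i,u_i).
\]
We have $|\tilde d_i-d_i|\le\delta+6L(R+4\delta)\delta$. Periodic extension gives (1).

For (2), fix a finite $\delta$-net in the compact orbit $\{(y_j)_t:t\in\R\}$. Each $z_{ij}(t)$ is within $3\delta$ of this orbit. Let $\tilde z_{ij}(t)$ be the first point of the net within $4\delta$ of $z_{ij}(t)$. This choice is Borel, and (1) gives a closed family with forcing at most $s'$. Thus $|y|\le\Lambda(s')$.
\end{proof}

We also need a standard fact, which is the algebraic part of the argument in \cite{TWJ}.

\begin{lemma}\label{l-cyc}
Assume (C). If $b_i,c\in[0,\infty)$ and $b_i\le\max_{j\ne i}\{\hat\gamma_{ij}(b_j),c\}$ for all $i$, then $b_i\le Q_i(c)$, with $Q_i$ as in \eqref{e-Q}.
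\end{lemma}

\begin{proof}
Start at $i$. While the current index $m$ has $b_m>c$, move to an index $j$ with $b_m\le\hat\gamma_{mj}(b_j)$. A repeated index would give $b_m<b_m$ by (C). So the path has distinct indices and ends at some $j$ with $b_j\le c$.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

We may assume $\sigma\ge\id$. Fix $r,\ve>0$ and put $R=\sigma(r)$. Consider any delay with a clock $(T_n)$, and any solution with $\norm\xi_\circ\le r$ and $s:=\norm w\le r$. Then $|x|\le R$ on $\R$, and $|\dot x|\le\mu(R)$ almost everywhere on $[0,\infty)$. Call $n$ \emph{bad} if $|x|$ exceeds $\Lambda(s+\ve)+\ve$ somewhere on $[T_n,T_{n+1}]$.

\emph{Step 1: the number of bad indices is at most some $N=N(r,\ve)$.} Choose $\delta\in(0,1]$ with $(1+6L(R+4))\delta\le\ve$. For $t\ge T_1$, the state $(x_j)_t$ is a $\mu(R)$-Lipschitz element of $X_j$ of norm at most $R$. The set of all such elements is compact. Partition it into finitely many cells of diameter at most $\delta$. Give each $n\ge2$ a \emph{label} that records, for every $j$,
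\begin{itemize}
\item the cell containing $(x_j)_{T_n}$, and
\item the set of cells visited by $(x_j)_t$ for $t\in[T_{n-1},T_n]$.
\end{itemize}
The number of possible labels is finite and depends only on $r$ and $\ve$.

Suppose $2\le n<m$ have the same label, and let $I=[T_n,T_m]$. Then $\norm{(x_j)_{T_m}-(x_j)_{T_n}}\le\delta$ for all $j$. For $t\in I$ we have $z_{ij}(t)=(x_j)_{t'}$ with $t'\in[T_{n-1},T_m]$. If $t'\notin I$, then the cell of $(x_j)_{t'}$ is visited again during $[T_{m-1},T_m]\subset I$. So Lemma \ref{l-close}(2) applies, and $n$ is not bad.

Distinct bad indices $n\ge2$ therefore have distinct labels, which proves the claim. Since $r$ and $\ve$ are arbitrary, \eqref{e-opt} follows.

\emph{Step 2: restart.} One of the pairs $(0,1),(2,3),\dots,(2N,2N+1)$ contains no bad index. Call it $(n,n+1)$. On $[T_n,T_{n+2}]$ we have
\[
|x|\le q:=2\gamma_0\big(2\max\{s,\ve\}\big),
\]
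and $q\ge s$. For $t\in[T_{n+1},T_{n+2}]$, the equations involve only values of $x$ on $[T_n,T_{n+2}]$. Hence $|\dot x|\le\mu(q)$ almost everywhere on $[T_{n+1},T_{n+2}]$.

After $T_{n+2}$, the equations involve only values of $x$ from time $T_{n+1}$ on. So $x(T_{n+2}+\cdot)$ solves the network with the shifted delay and input, and with initial function
\[
\xi'(t)=x\big(\max\{T_{n+2}+t,\,T_{n+1}\}\big),\qquad \norm{\xi'}\le\norm{\xi'}_*\le\mu(q).
\]
The shifted delay has a clock. Put $\gamma(s)=\sigma(\mu(2\gamma_0(2s)))$. Then \eqref{e-bound} gives
\begin{equation}\label{e-uag}
|x(t)|\le\max\{\gamma(\ve),\gamma(\norm w)\}\qquad(t\ge T_{2N+2}).
\end{equation}
If instead $\norm\xi_\circ\le r<\norm w$, then \eqref{e-uag} follows directly from \eqref{e-bound}, since $\gamma\ge\sigma$.

\emph{Step 3: the $\kl$ bound.} Let $B(r,n)$ be the supremum of $|x(t)|$ over all delays, clocks, solutions with $\norm\xi_\circ\le r$, and times $t\ge T_n$ at which $|x(t)|>\gamma(\norm w)$. We set $\sup\emptyset=0$. The function $B$ is nondecreasing in $r$ and nonincreasing in $n$. By \eqref{e-bound} it is at most $\sigma(r)$, and by \eqref{e-uag} it tends to $0$ as $n\to\infty$. Therefore
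\[
\beta(r,t)=re^{-t}+\int_1^2\!\!\int_{t-1}^tB\big(\rho r,\max\{\lfloor t'\rfloor,0\}\big)\,dt'\,d\rho
\]
is of class $\kl$, and $\beta(r,n)\ge B(r,n)$. This proves \eqref{e-iss}.\qed

\subsection{Proof of Theorem \ref{t1}}

We prove (b)$\Rightarrow$(a) here. The counterexamples for the converse are in Appendix A.

Given $\xi$ and a bounded $u$, let $c=\max_i\{\norm\xi,\sigma_i(\norm\xi),\gamma_i^u(\norm u)\}$. Take any $a\in S$ with $\min_ia_i\ge c$. Let $\pi_j$ be the projection of $\R^{n_j}$ onto the closed ball of radius $a_j$, and connect the subsystems by $v_j=\pi_j\circ x_j$. The resulting right-hand side is locally Lipschitz and bounded on bounded sets. Let $x$ be the maximal solution from $\xi$.

For any $T$ in its domain, freeze the $v_j$ after time $T$ and apply \eqref{e-gs}. This gives
\[
|x_i(t)|\le\max_{j\ne i}\{c,\gamma_{ij}(a_j)\}\le a_i\qquad(-\theta\le t\le T).
\]
So $x$ is defined for all $t\ge0$, and the projections never act. By uniqueness, $x$ is the solution of the original network. It follows that
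\[
|x(t)|\le\inf\{\max_ia_i:\ a\in S,\ \min_ia_i\ge c\}.
\]
By (B), the right side is a finite nondecreasing function of $c$ that tends to $0$ as $c\to0$. It is therefore bounded by a $\ki$-function, and the network is GS. This part of the proof used only \eqref{e-gs} and (B).

The numbers $b_i=\limsup_{t\to\infty}|x_i(t)|$ are now finite. Apply \eqref{e-ag} with initial time $T$, and let $T\to\infty$. This gives $b_i\le\max_{j\ne i}\{\hat\gamma_{ij}(b_j),\gamma_i^u(\norm u)\}$. Lemma \ref{l-cyc} yields the AG property.\qed

\subsection{Proof of Theorem \ref{t2}}\label{s-pf2}

The implication (a)$\Rightarrow$(b) is immediate.

\emph{(b)$\Rightarrow$(c).} Taking $\tau=0$ and $w=0$ gives (Z). We show that $\Lambda\le\gamma$. Consider a closed family with amplitude $A$, forcing at most $s$ and periods $P_j$. Let $\tau_{ij}(t)$ be the least $h\in[0,P_j]$ with $(x_j)_{t-h}=z_{ij}(t)$. This function is Borel, since $\tau_{ij}(t)\le c$ is equivalent to
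\[
\min_{0\le h\le c}\norm{(x_j)_{t-h}-z_{ij}(t)}=0 .
\]
The function $x$ is Lipschitz on $\R$ and solves the network with the bounded delay $\tau$.

We now smooth the delay. By approximating on each interval $(m,m+1)$, we find bounded nonnegative $C^\infty$ functions $\tau'_{ij}$ with $\int_0^\infty|\tau_{ij}'-\tau_{ij}|$ as small as we wish. Put
\[
z'_{ij}(t)=(x_j)_{t-\tau'_{ij}(t)},\qquad e_i(t)=f_i((x_i)_t,z_i'(t),u_i(t))-f_i((x_i)_t,z_i(t),u_i(t)).
\]
Given $\delta\in(0,1]$, we can arrange $\int_0^\infty|e_i|\le\delta$ for all $i$, by (L) and because $x$ is Lipschitz.

Let $y(t)=x(t)+\int_0^{\max\{t,0\}}e$. Then $|y-x|\le\delta$, and $\dot y_i=f_i((x_i)_t,z_i',u_i)+d_i$ for almost all $t\ge0$. So $y$ solves the network with delay $\tau'$ and an input $(u,d')$ such that $\norm{d'-d}\le2L(A+s+1)\delta$. Statement (b) gives
\[
A-\delta\le\gamma\big(s+2L(A+s+1)\delta\big).
\]
Letting $\delta\to0$ yields $A\le\gamma(s)$.

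\emph{(c)$\Rightarrow$(a) and \eqref{e-opt}.} By Proposition \ref{p1}, it suffices to prove \eqref{e-bound} for $\norm\cdot_*$. Let $x$ be a solution on $(-\infty,T]$ with $\norm\xi_*\le r$ and $\norm w\le r$. We embed it in an arc that starts at the origin and returns to it.

Choose $H\ge\theta$ with $t-\tau_{ij}(t)-\theta\ge-H$ on $[0,T]$, and let $t_0=-H-1$. Define $\bar x$ and its inputs as follows.
\begin{itemize}
\item Let $\bar x$ be zero up to $t_0$, affine on $[t_0,-H]$, and equal to $x$ on $[-H,T]$.
\item On $[t_0,0)$, take $z=0$, $u=0$ and $d_i=\dot{\bar x}_i-f_i((\bar x_i)_t,0,0)$. Then $|d_i|\le\mu(r)$.
\item On $[0,T]$, keep the original inputs $z$ and $w$.
\item After $T$, take $w=0$ and continue from the Lipschitz state $x_T$ with the system given by (Z). Thus either $z=0$ or $z_{ij}(t)=(\bar x_j)_t$, and $\bar x(t)\to0$.
\end{itemize}
The function $\bar x$ is bounded by some $R\ge\mu(r)$. For $t\ge t_0$, each $z_{ij}(t)$ equals $(\bar x_j)_{t'}$ for some $t'\in[t_0,t]$. This includes the value $0=(\bar x_j)_{t_0}$.

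Given $\delta\in(0,1]$, choose $t_1>T$ with $\norm{\bar x_{t_1}}\le\delta$. Lemma \ref{l-close}(2) gives
\[
|x(t)|\le\gamma_0\big(\mu(r)+(1+6L(R+4))\delta\big)+\delta\qquad(0\le t\le T).
\]
The bound $R$ does not depend on $\delta$. Letting $\delta\to0$ gives $|x(t)|\le\gamma_0(\mu(r))$. This excludes finite escape times and proves \eqref{e-bound} with $\sigma=\gamma_0\circ\mu$.\qed

\subsection{Proof of Corollary \ref{c1}}

Regard the network with $\tau=0$ as one subsystem without internal inputs, so that $k=1$ in Proposition \ref{p1}. Its closed families are its periodic solutions. Hence (P) follows from \eqref{e-per} and Lemma \ref{l-cyc}. It remains to prove \eqref{e-bound} for $\norm\cdot_*$.

Take $x$, $r$, $T$ and $\bar x|_{(-\infty,T]}$ as in Section \ref{s-pf2}, with $H=\theta$. Put $b_i=\max_{t\le T}|\bar x_i(t)|$. Let $v_j$ equal $\bar x_j$ up to time $T$, go affinely to $0$ on $[T,T+1]$, and vanish afterwards. Then $\norm{v_j}=b_j$.

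Drive each $\Sigma_i$ with these signal inputs. On $[t_0,0)$, the function $\bar x_i$ is a solution for $u_i=0$ and some $d_i$ bounded by $\mu(r)$. On $[0,T]$ it is a solution for the original $w_i$. After $T$, continue it with $w_i=0$. By the first hypothesis, $\bar x_i$ is then bounded and tends to $0$.

For $t_1\ge T+1+\theta$ we have $(v_j)_{t_0}=(v_j)_{t_1}=0$. So the periodic extension of the internal input is again a signal input. Apply Lemma \ref{l-close}(1) with $\tilde z_i=z_i$ and $t_1$ large, use \eqref{e-per}, and let $\delta\to0$. This gives
\[
b_i\le\max_{j\ne i}\{\hat\gamma_{ij}(b_j),\ \gamma^w(\mu(r))\}.
\]
By Lemma \ref{l-cyc}, $b_i\le Q_i(\gamma^w(\mu(r)))$, which proves \eqref{e-bound}. Proposition \ref{p1}, with the clock $T_n=n(1+\theta)$, completes the proof.\qed

\section{A Remark on ISS in the Supremum Norm}\label{s-norm}

Even a globally asymptotically stable delay system can have unbounded reachable sets from a bounded set of continuous initial functions \cite{MH}. We do not claim that Theorem \ref{t2} holds with $\norm\xi$ in place of $\norm\xi_*$ in general. It does in the following cases.

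\begin{proposition}\label{p2}
Assume (L), (P) and (Z). Then an estimate \eqref{e-iss} holds for all bounded continuous $\xi$, with $\norm\xi$ in place of $\norm\xi_*$, in each of these cases:
\begin{itemize}
\item[(1)] $\theta=0$, so that all delays are communication delays;
\item[(2)] the function $L(\cdot)$ can be taken constant;
\item[(3)] the bound \eqref{e-bound} holds with the supremum norm.
\end{itemize}
\end{proposition}

\begin{proof}
Case (3) is Proposition \ref{p1}. We reduce the other two cases to it by modifying the arc of Section \ref{s-pf2}. Let $r>0$, $\norm\xi\le r$ and $\norm w\le r$.

In case (1), approximate $\xi|_{[-H,0]}$ within $\delta$ by a polygonal path in the ball of radius $r$ that ends at $\xi(0)$. Prefix a segment from the origin. Let $\bar x$ traverse the resulting path at speed at most $r$, on an interval $[t_0,0]$ with $t_0\le-1$. The original inputs $z_{ij}(t)$ are within $\delta$ of values of $\bar x_j$, and $R$ is still independent of $\delta$. So Lemma \ref{l-close}(2) again gives $|x|\le\gamma_0(\mu(r))$.

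In case (2), solutions are global by linear growth. Take $T\ge\theta$, so that $x_T$ is Lipschitz, and continue $x$ after $T$ using (Z). Let $t_0=0$, and choose $t_1\ge T+1$ at which the state has norm at most $r$. Each $z_{ij}(t)$ is either a state of the $j$th arc or has norm at most $r$. In the latter case it is within $2r$ of $(x_j)_0$. Lemma \ref{l-close}(2) with $\delta=2r$ gives $|x|\le\gamma_0((3+12L)r)+2r$ on $[0,T]$.
\end{proof}

Proposition \ref{p2} also applies to the network of Corollary \ref{c1}, viewed as a single subsystem. There, case (3) holds if the subsystems are GS, with input $w$, for gains satisfying (B). This follows from the first half of the proof of Theorem \ref{t1}. In particular, under (L) and with an additive component in each input, the hypotheses of \cite[Theorem 1]{TWJ} imply ISS in the supremum norm.

\section{Conclusion}

For the networks of \cite{TWJ}, conditions (B) and (C) are exactly what the gains must satisfy for the GS and AG properties to be inherited. For a given network with additive disturbances and property (L), conditions (P) and (Z) characterize delay-independent ISS with Lipschitz initial data. Condition (P) is not a finite test. It can be checked through gain inequalities, or directly when these fail, as in the example. Exact criteria for delays with a prescribed bound on their size or rate are not addressed here.

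\section{Appendix A}

We prove (a)$\Rightarrow$(b) in Theorem \ref{t1}. The subsystems below have neither delays nor external inputs.

\emph{Suppose (C) fails.} Then there are a cycle and numbers $s_i>0$ such that $s_i\le\hat\gamma_{ij}(s_j)$ whenever $j$ follows $i$ on the cycle. For such $i,j$ take the scalar subsystem
\[
\dot x_i=-x_i\big[(x_i-s_i)^2+(v_j-s_j)^2\big].
\]
Off the cycle take $\dot x_i=-x_i$. Each $|x_i|$ is nonincreasing, so \eqref{e-gs} holds and $x_i$ has a limit. If the limit is nonzero, the bracket is integrable on $[0,\infty)$. Then the limit is $s_i$ and $\norm{v_j}\ge s_j$. So \eqref{e-ag} holds. The network has a nonzero equilibrium, and is therefore not AG.

\emph{Suppose (B) fails.} We construct planar subsystems that satisfy \eqref{e-gs} and tend to $0$ under every bounded input, but whose network is not GS.

\emph{Step 1: a growth model.} For $r\in\R^k$ write $\overline r=\max_jr_j$ and $\underline r=\min_jr_j$. Let $\lambda=\frac12\min\{\id,\min_{i\ne j}\gamma_{ij}\}\in\kk$, and define
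\begin{align*}
D&=\{r\in(0,\infty)^k:\ \lambda(\overline r)\le\underline r\},\\
U_i&=\{r\in(0,\infty)^k:\ r_i<\max_{j\ne i}\gamma_{ij}(r_j),\ \ \lambda(r_i)<\underline r\},\\
g_i(r)&=\min\{1,\operatorname{dist}(r,\R^k\setminus U_i)\}.
\end{align*}
The function $g_i$ is Lipschitz, and it is positive exactly on the open set $U_i$. Consider
\begin{equation}\label{e-grow}
\dot r_i=r_i\,g_i(r),\qquad r(0)=(c,\dots,c),\quad c>0 .
\end{equation}
The solution is global and nondecreasing. It stays in $D$, because $r_i$ is constant while $\lambda(r_i)>\underline r$, and $\underline r$ does not decrease.

Every $r\in D\setminus S$ lies in some $U_i$. If $\lambda(\overline r)<\underline r$, this follows from $r\notin S$. Otherwise, choose $i,j$ with $r_i=\underline r=\lambda(\overline r)$ and $r_j=\overline r$. Then $i\ne j$, $r_i<\gamma_{ij}(r_j)$ and $\lambda(r_i)<\underline r$, so $r\in U_i$.

Since (B) fails, there is $\ve>0$ such that $S$ is disjoint from one of the sets
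\[
E^0=\{r\in D:\overline r\le\ve\},\qquad E^\infty=\{r\in D:\underline r\ge1/\ve\}.
\]
Call this set $E$. For $m\in\mathbb Z$, let $J_m=[2^m,2^{m+1}]$ and $E_m=\{r\in E:\overline r\in J_m\}$. The set $E_m$ is compact, and $\sum_ir_ig_i(r)>0$ on it. Since $\sum_ir_i$ is nondecreasing, the time that \eqref{e-grow} spends in $E_m$ is at most some $t_m<\infty$ that does not depend on $c$. Consequently:
\begin{itemize}
\item if $E=E^0$, then for every $c<\ve$ the solution stays in $E$ until $\overline r=\ve$, which happens in finite time;
\item if $E=E^\infty$, then for $c=1/\ve$ the solution stays in $E$ forever and is unbounded.
\end{itemize}
Choose $\eta_m>0$ with $\sum_m\eta_mt_m\le1$, and put $\kappa(s)=\inf_m\{\eta_m+\operatorname{dist}(s,J_m)\}$. This function is Lipschitz and is positive for $s>0$. Moreover, $\int_0^t\kappa(\overline r)\le1$ as long as the solution of \eqref{e-grow} has stayed in $E$.

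\emph{Step 2: the subsystems.} Let $\chi:\R\to[0,1]$ be smooth and $2\pi$-periodic, with $\chi=1$ on $[0,1]$ and $\chi(\pi)=0$. Let $x_i\in\R^2$ have polar coordinates $(r_i,\varphi_i)$, and put $r_j=|v_j(t)|$ for $j\ne i$. Define $\Sigma_i$ by
\[
\dot r_i=r_i\big[\chi(\varphi_i)(1+g_i(r))-1\big],\qquad \dot\varphi_i=\chi(\varphi_i)\,\kappa(\overline r),
\]
with $x_i=0$ an equilibrium. The map $x_i\mapsto\chi(\varphi_i)x_i$ is Lipschitz on $\R^2$. So in Cartesian coordinates the right-hand side is Lipschitz on bounded sets. We have $\dot r_i\le r_ig_i(r)$, and $g_i(r)=0$ when $r_i\ge\max_{j\ne i}\gamma_{ij}(|v_j|)$. This gives forward completeness and \eqref{e-gs}, with $\sigma_i=\id$.

Let $v$ be bounded and $x_i(0)\ne0$. Then $r_i$ is bounded and Lipschitz in time. The angle $\varphi_i$ is nondecreasing and cannot cross a zero of $\chi$, so it has a limit $\varphi^*$. If $\chi(\varphi^*)=0$, then eventually $\dot r_i\le-r_i/2$. If $\chi(\varphi^*)>0$, then $\int_0^\infty\kappa(\overline r)<\infty$, and so $\{t:r_i(t)\ge\eta\}$ has finite measure for each $\eta>0$. In both cases $r_i\to0$. Thus \eqref{e-ag} holds for any gains.

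\emph{Step 3: the network.} Let $r$ be one of the solutions of \eqref{e-grow} described in Step 1, and put $\varphi_i(t)=\int_0^t\kappa(\overline r)$. While $r$ stays in $E$, we have $\varphi_i\in[0,1]$ and $\chi(\varphi_i)=1$. During that time, $(r_i,\varphi_i)$ is therefore the solution of the network with $x_i(0)=(c,0)$. So either arbitrarily small initial states reach norm $\ve$, or some solution is unbounded. The network is not GS.\qed

\end{document}
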